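# Learning nearly monotone k-term DNF with an asymptotically optimal number of queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a linear additive term, how many membership queries are needed to learn $k$-term DNF formulas over $n$ variables with at most $j$ negations per term. For fixed $k$ and $j$, Castro, Guijarro and Lavín learn this class with $O(n^{k+j})$ queries. We show that, if $d=k+j-1\ge2$, the optimal number is $\frac{j^j}{j!}(n/d)^d+O(n^{d-1})$. More precisely, for $k\ge 2$ it is $W+\Theta(n)$, where $W$ is given by an explicit formula. The bound is attained by a deterministic proper algorithm that runs in time $O(n^{k+j})$. Its number of queries stays within a factor $1+O(1/n)$ of the optimum when $j$ is arbitrary and $k$ is as large as a small constant times $n$. We also give tight bounds for randomized, non-adaptive and quantum learners.

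## 1 Introduction

In Angluin's model of *exact learning* [Ang88], a learner must identify a boolean function from a known class by questioning a teacher. A membership query asks for the value of the function on one assignment. An equivalence query proposes a hypothesis and, unless it is correct, receives a counterexample.

When both kinds of query are available, $k$-term DNF formulas can be learned quickly. Blum and Rudich [BR95] do it in time $2^{O(k)}\mathrm{poly}(n)$. Berggren [Ber93] obtains a linear dependence on $n$ for fixed $k$, and Bshouty et al. [BGHM93] reduce the number of equivalence queries. More recently, Alman et al. [ANPS25] lowered the time to $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$.

With membership queries alone, even a single term requires exponentially many queries. Castro, Guijarro and Lavín [CGL96] showed that the difficulty disappears for $(k,j)$-DNF, the class in which every term has at most $j$ negations. Their main theorem gives a proper algorithm for fixed $k$ and $j$, with a stated running time of $O(n^{j(k+2)+k})$. Its most economical version asks every assignment with at most $k+j$ zeros, that is, $\Theta(n^{k+j})$ queries.

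Better bounds are known in the monotone case $j=0$. The results of Abasi, Bshouty and Mazzawi [ABM14] identify the exponent as $k-1$. Moreover, the Dualize and Advance algorithm [GK+03] learns a monotone function at a cost governed by its number of maximal false points. For general $k$ and $j$ we know of no improvement on the query bound of [CGL96]. The characterization by extended teaching dimension [Heg95] leaves a factor that can be almost as large as the logarithm of the size of the class, which here is linear in $n$.

What, then, is the least number $Q=Q(n,k,j)$ of membership queries that suffices? We compare $Q$ with a combinatorial quantity $W=W(n,k,j)$. It is the largest number of ways in which a $(k-1,j)$-DNF can be changed on exactly one assignment by adding a term with at most $j$ negations. We prove that

$$W\;\le\;Q\;\le\;W+2^{O(k)}n,$$

where the additive term does not depend on $j$. The upper bound comes from a deterministic proper algorithm. For fixed $k$ it runs in time $O(nQ)$, which is the time needed just to write the queries down. For $d=k+j-1\ge2$ we obtain the following.

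- If $k\le\varepsilon n$, for an absolute constant $\varepsilon>0$, the algorithm asks $(1+O(1/n))\,Q$ queries, whatever $j$ is.
- If $d\le\sqrt n$, then $Q=(1+O(d^2/n))\,\frac{j^j}{j!}\left(\frac nd\right)^d$.
- If $k\ge2$ and $j$ are fixed and $n$ is large, then $W$ has an explicit formula and $Q=W+\Theta(n)$. Thus even the additive term has the right order.

For example, $(2,1)$-DNF needs $n^2/4+\Theta(n)$ queries, whereas [CGL96] asks about $n^3/6$.

For $j=0$ our scheme is essentially Dualize and Advance, and the novelty of the upper bound lies in the case $j\ge1$. With negations, a positive example yields a list of candidate terms, and some of them may not belong to the target formula. A disjunction of candidates can have too many terms, while branching over the candidates multiplies the cost. We show that $2^{O(k)}n$ queries suffice to enlarge the list until it is *equivalent to a subformula of the target*. All the unsuccessful queries made while looking for counterexamples can then be charged to a single formula with at most $k-1$ terms.

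Section 2 fixes the notation. Section 3 presents the algorithm and its analysis, and Section 4 proves the matching lower bounds. Section 5 treats related classes, and Section 6 considers quantum queries.

## 2 Definitions

A term is a consistent set of literals over $x_1,\dots,x_n$, read as their conjunction. A DNF formula is a set of terms, read as their disjunction; the empty formula is *False*. A $(k,j)$-DNF has at most $k$ terms, each with at most $j$ negated variables. A term is an *implicant* of $f$ if it implies $f$. It is *prime* if no proper subset of it is an implicant.

As in [CGL96], $\mathrm{Term}(A,B)$ has positive variables indexed by $A$ and negated variables indexed by $B$. The sets $\mathrm{ones}(a)$ and $\mathrm{zeros}(a)$ hold the positions of the ones and zeros of an assignment $a$, and $\mathrm{flip}(a,i)$ is $a$ with position $i$ changed. We write $a[K]$ for the term formed by the literals with index in $K$ that are true under $a$. For a term $c$, the assignment $a\leftarrow c$ is obtained from $a$ by resetting the variables of $c$ so that $c$ is satisfied.

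Throughout, $k\ge1$, $j\ge0$ and $k+j\le n$. With the convention $0^0=1$, we put

$$d=k+j-1,\qquad D=\sum_{i=0}^{d}\binom ni,\qquad M=\frac{j^j}{j!}\cdot\frac{n^d}{d^d}.$$

Let $Q$ be the least worst-case number of membership queries with which a deterministic algorithm identifies every $(k,j)$-DNF. No restriction is placed on its time or on its output representation. The class contains $2^n$ monotone terms, so $Q\ge n$. Hidden constants are absolute unless parameters are said to be fixed. Time is measured on a unit-cost RAM.

An assignment $a$ is *critical* for a function $h$ if there is a term $t$ with at most $j$ negations such that $a$ is the only assignment that satisfies $t$ and falsifies $h$. We call $t$ a *witness* for $a$. The set of critical assignments is $\mathrm{Crit}(h)$, and

$$W=\max\{\,|\mathrm{Crit}(h)| : h\text{ is a }(k-1,j)\text{-DNF}\,\}.$$

The algorithm relies on two published facts.

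- A function with a $k$-term DNF has at most $2^k-1$ prime implicants (see [SST08] and the references there).
- A subset of $\{0,1\}^m$ is $(m,r)$-*universal* if it exhibits every pattern on every set of at most $r$ positions. Such a set of size $2^{O(r)}\log(2m)$ can be constructed deterministically in time $2^{O(r)}m\log(2m)$ [NSS95].

## 3 A Positive Result

Our algorithm looks for counterexamples only among the critical assignments of its current hypothesis. We begin with two lemmas about these assignments.

**Lemma 1** *Let $h$ be a DNF formula.*

1. *If a $(k,j)$-DNF $f$ does not imply $h$, then some $a\in\mathrm{Crit}(h)$ satisfies $f$.*
2. *If $a\in\mathrm{Crit}(h)$, $h$ implies $h'$ and $h'(a)=0$, then $a\in\mathrm{Crit}(h')$.*
3. *An assignment $a$ is critical for $h$ if and only if $h(a)=0$ and there is a set $Y\subseteq\mathrm{zeros}(a)$ of size $\max(0,|\mathrm{zeros}(a)|-j)$ such that flipping any nonempty subset of $Y$ makes $h$ true.*
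4. *If $a\in\mathrm{Crit}(h)$ has $j+m$ zeros, with $m\ge1$, then there are distinct positions $z_1,\dots,z_m$ and distinct terms $t_1,\dots,t_m$ of $h$ such that $x_{z_i}$ is the only literal of $t_i$ that is false under $a$.*

**Proof.**

(1) Some term $\mathrm{Term}(A,B)$ of $f$ does not imply $h$. Among the assignments that satisfy this term and falsify $h$, choose $a$ with the fewest zeros. Then $\mathrm{Term}(\mathrm{ones}(a),B)$ is a witness for $a$.

(2) The same witness works for $h'$.

(3) A zero of $a$ can occur in a witness only as a negated variable. Hence all but at most $j$ of the zeros are absent from the witness, and $Y$ can be chosen among the absent ones. Conversely, given $Y$, the term $\mathrm{Term}(\mathrm{ones}(a),\mathrm{zeros}(a)-Y)$ is a witness.

(4) Take $Y=\{z_1,\dots,z_m\}$ from (3), and let $t_i$ be a term of $h$ satisfied by $\mathrm{flip}(a,z_i)$. Since $a$ falsifies $t_i$, its only false literal is $x_{z_i}$. In particular, the terms are distinct. $\square$

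Given a partition $A_0,A_1,\dots,A_m$ of the positions, we call $\bigvee_{i=1}^m\mathrm{Term}(A_i,\emptyset)$ its *partition formula*. An assignment with $j$ zeros in $A_0$ and exactly one zero in each of the other blocks is critical for this formula, by Lemma 1(3). This construction combines the two that give the membership query lower bounds of [CGL96].

**Lemma 2** *We have $e^{-k}D\le W\le D$, and*

$$M\Big(1-\frac{d^2}{2n}\Big)\;\le\;W\;\le\;M\,\frac{(1+ed/n)^{k-1}}{1-j/n}.$$

**Proof.**

By Lemma 1(4), a critical assignment of a formula with at most $k-1$ terms has at most $d$ zeros. Hence $W\le D$.

For the lower bounds, let

$$\rho_m=\frac{(j+m)!}{j!}\cdot\frac{j^j}{(j+m)^{j+m}}.$$

Then $\rho_0=1$, and $\rho_m/\rho_{m-1}=(1-1/l)^{l-1}\ge1/e$, where $l=j+m$. For $1\le m\le k-1$, place each position independently in $A_0$ with probability $j/(j+m)$, and in each of $A_1,\dots,A_m$ with probability $1/(j+m)$. A given assignment with $j+m$ zeros is critical for the partition formula with probability at least $\rho_m$. Therefore

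$$W\ge\rho_m\binom n{j+m}\ge e^{-m}\binom n{j+m}.$$

Also, every assignment with at most $j$ zeros is critical for *False*. Summing over the number of zeros gives $D\le(1+e+\dots+e^{k-1})W\le e^kW$. Taking $m=k-1$ (or *False*, if $k=1$) gives

$$W\ge\rho_{k-1}\binom nd=M\prod_{i=0}^{d-1}\Big(1-\frac in\Big)\ge M\Big(1-\frac{d^2}{2n}\Big).$$

For the last inequality, let $h$ be any formula with at most $k-1$ terms, and put $M_m=\rho_m n^{j+m}/(j+m)!$. Then $M_{k-1}=M$, and $M_{m-1}\le(ed/n)M_m$ for $1\le m\le k-1$.

Fix $m\ge1$ terms $t_1,\dots,t_m$ of $h$. Let $A_i$ be the set of positions that occur positively in $t_i$ and in none of the other chosen terms. Let $A_0$ be the set of positions that occur positively in none of the chosen terms. An assignment associated with these terms by Lemma 1(4) has one zero in each of $A_1,\dots,A_m$ and its other $j$ zeros in $A_0$. By the inequality of arithmetic and geometric means, the number of such assignments is at most

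$$|A_1|\cdots|A_m|\binom{|A_0|}{j}\le\frac{j^j}{j!}\Big(\frac n{j+m}\Big)^{j+m}=M_m.$$

There are at most $M_0/(1-j/n)$ assignments with at most $j$ zeros. Hence

$$|\mathrm{Crit}(h)|\le\frac1{1-j/n}\sum_{m=0}^{k-1}\binom{k-1}mM_m\le M\,\frac{(1+ed/n)^{k-1}}{1-j/n}.\qquad\square$$

Let $f^*$ be the target; $k$ and $j$ are known to the learner. For the analysis, fix a $(k,j)$-DNF representation $F$ of $f^*$ whose terms are all prime implicants. One exists because deleting literals creates no negations.

Our first task is to turn a positive assignment into a short list that contains a term of $F$. Procedures of this kind appear in [BR95], [BGHM93] and [CGL96]. We give a full description because we need the bound $2^{O(k)}n$. The two tools we use, universal sets and stems, come from the work of Blum and Rudich; the name "stem" is taken from [ANPS25].

Let $U$ be an $(n,2k)$-universal set. For a term $c$, let $U_c=\{u\leftarrow c:u\in U\}$.

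**Lemma 3** *Let $c$ and $t$ be terms with $|t|\le k$. If some assignment satisfies $c\wedge t$ and falsifies $f^*$, then some member of $U_c$ does.*

**Proof.**

Let $b$ be such an assignment. For each term of $F$, mark one position at which $b$ falsifies it. Mark also the positions of $t$. Some $u\in U$ agrees with $b$ on these at most $2k$ positions. So does $u\leftarrow c$, because $b$ satisfies $c$. $\square$

For a positive assignment $a$, define

$$\mathrm{stem}(a)=a[\{i:f^*(\mathrm{flip}(a,i))=0\}].$$

It is computed with $n$ queries, and it is contained in every implicant that $a$ satisfies. Let $c=\mathrm{stem}(a)$, and let $J$ be a set of positions outside $c$. Then $c\cup a[J]$ is a prime implicant exactly when $J$ is a minimal set that makes it an implicant. By Lemma 3, the values of $f^*$ on $U_c$ decide this simultaneously for all $J$ with $|J|<k$. The function **Produce-primes** (Figure 1) collects these terms along a binary tree of depth at most $k$.

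```
function Produce-primes(a, K)
    c := stem(a)
    ask all the assignments in U_c
    T := the prime implicants c ∪ a[J], with J outside c and |J| < k
    if |K| < k and some b ∈ U_c satisfies a[K] and falsifies f* then
        walk from a to b, flipping the differing positions one by one
        i := the position whose flip first makes f* false
        T := T ∪ Produce-primes(a, K ∪ {i})
               ∪ Produce-primes(flip(a,i), K ∪ {i})
    endif
    return T
```

Figure 1: Obtaining prime implicants

The position $i$ lies outside both $K$ and $c$. Thus $\mathrm{flip}(a,i)$ is positive, and both recursive calls are well defined.

**Lemma 4** *If $f^*(a_0)=1$, then* **Produce-primes**$(a_0,\emptyset)$ *asks $2^{O(k)}n$ queries and returns a set of prime implicants of $f^*$. One of them is a term of $F$ satisfied by $a_0$.*

**Proof.**

There are fewer than $2^{k+1}$ calls, and each asks at most $2n+|U|$ queries. Only prime implicants are returned.

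In a call $(a,K)$, say that a term of $F$ is *dead* if it contradicts $a[K]$, and *live* otherwise. Say that the call is *good* if

- every term of $F$ satisfied by $a$ is satisfied by $a_0$, and
- at least $|K|$ terms are dead.

The initial call is good. In every good call $|K|\le k-1$, since $a$ satisfies some term.

Suppose that in a good call $c\wedge a[K]$ is not an implicant. By Lemma 3, an assignment $b$ is found. The walk stays inside $a[K]$, and $f^*$ changes its value when $i$ is flipped. Hence the variable $x_i$ occurs in some live term. There are two cases.

1. Some live term has a literal on $x_i$ that is false under $a$. This term becomes dead in the call $(a,K\cup\{i\})$, which is therefore good.
2. Every literal on $x_i$ in a live term is true under $a$. Then at least one live term becomes dead in the call $(\mathrm{flip}(a,i),K\cup\{i\})$. Any term of $F$ satisfied by $\mathrm{flip}(a,i)$ was live and does not mention $x_i$, so $a$ satisfies it too. This call is therefore good.

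Following good calls, we must reach a good call $(a,K)$ in which $c\wedge a[K]$ is an implicant. Enlarge $K$ to a set $K'$ by adding, for each live term that $a$ falsifies, one position where it is falsified. The size of $K'$ is at most the number of terms of $F$ falsified by $a$, so $|K'|\le k-1$. All those terms contradict $a[K']$.

Let $a'$ agree with $a$ on $K'$ and on the positions of $c$, and differ from $a$ everywhere else. Since $a'$ satisfies $c\wedge a[K]$, it satisfies some $t\in F$. This term does not contradict $a[K']$, so $a$ satisfies it as well. Consequently $t$ mentions only positions where $a$ and $a'$ agree. It also contains $c$.

Hence $t=c\cup a[J]$ for some $J\subseteq K'$ outside $c$. As $t$ is prime, it is returned. As the call is good, $a_0$ satisfies $t$. $\square$

The list may also contain prime implicants that are not in $F$. To deal with them we use a small test set, whose size must be independent of $n$.

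**Lemma 5** *Let $P$ be a set of at most $2^k$ terms. In time $2^{O(k)}n$ one can construct a set $X(P)$ of $2^{O(k)}$ assignments, all satisfying $P$, with the following property: if $G\subseteq P$, $|G|\le k$ and $G\not\equiv P$, then some member of $X(P)$ falsifies $G$.*

**Proof.**

Say that two variables have the same *type* if, in each term of $P$, they are both positive, both negated or both absent. Let $V$ contain two variables of each type, or one if the type has only one. Then $|V|\le\min(n,\,2\cdot3^{2^k})$, so $\log(2|V|)=O(2^k)$.

Construct a $(|V|,k)$-universal set $U'$ on $V$, and extend its members with zeros outside $V$. Put

$$X(P)=\{u\leftarrow t:u\in U',\ t\in P\}.$$

The bounds on size and time follow from those for universal sets.

Suppose that $b$ satisfies some $t\in P$ and falsifies $G$. Permuting the values of $b$ within a type does not change the value of any term of $P$. We may therefore assume that every value taken by $b$ on a type is taken on a representative of that type in $V$.

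Now each term of $G$ is falsified by $b$ at some position of $V$. Choose one such position per term, and choose $u\in U'$ that agrees with $b$ on all of them. Since $b$ satisfies $t$, the assignment $u\leftarrow t$ still agrees with $b$ there. So it falsifies $G$. $\square$

The function **Close** (Figure 2) applies Produce-primes to the test set of the list, until the list stops growing.

```
function Close(P, a)
    P := P ∪ Produce-primes(a, ∅)
    repeat
        P' := P
        for all x ∈ X(P') do
            P := P ∪ Produce-primes(x, ∅)
        endfor
    until P = P'
    return P
```

Figure 2: Closing a list of prime implicants

**Lemma 6** *Suppose that* **Close** *is called with a set of prime implicants of $f^*$ and a positive assignment $a$. It returns a superset $P$, again consisting of prime implicants, such that*

- *$P$ contains a term of $F$ satisfied by $a$, and*
- *$P\equiv P\cap F$.*

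**Proof.**

Every test assignment satisfies an implicant, so Lemma 4 applies to all the calls. Since $f^*$ has fewer than $2^k$ prime implicants, Lemma 5 always applies and the loop ends. The first item follows from Lemma 4.

Suppose that the final set satisfies $P\not\equiv P\cap F$. By Lemma 5, some $x\in X(P)$ falsifies $P\cap F$. In the last pass, the call on $x$ returned a term of $F$ satisfied by $x$. That term is in $P\cap F$, a contradiction. $\square$

The learner does not know which terms of $P$ belong to $F$, and it does not need to. Lemma 6 guarantees that $P$ has a short equivalent subset, and any shortest one will do. This leads to the algorithm **Learn** (Figure 3).

```
procedure Learn
    P := ∅;  g := False;  S := ∅
    while |g| < k do
        ask the assignments of Crit(g) − S one by one, adding to S
            those answered 0, until some a is answered 1
        if there is no such a then halt and output g
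        P := Close(P, a)
        g := a smallest subset of P that is equivalent to P
             and has at most j negations per term
    endwhile
    output g
```

Figure 3: The learning algorithm

By Lemma 6, the set $P\cap F$ is a candidate for $g$. Thus $g$ exists, and $|g|\le|P\cap F|\le k$. Every hypothesis implies the next one, and all of them imply $f^*$.

A counterexample $a$ falsifies the current $P$, so the following call to Close adds a new term of $F$. Hence at most $k$ searches succeed, and the algorithm stops.

If it stops after an unsuccessful search, then all of $\mathrm{Crit}(g)$ falsifies $f^*$, and $g\equiv f^*$ by Lemma 1(1). If it stops with $|g|=k$, then $|P\cap F|=k$. In that case $F\subseteq P$, and again $g\equiv f^*$. The output is a $(k,j)$-DNF in both cases.

**Query complexity.** Let $g'$ be the last hypothesis whose critical assignments are searched. It is a $(k-1,j)$-DNF. Every member of $S$ is critical for a hypothesis that implies $g'$. It also falsifies $f^*$, and therefore $g'$. Lemma 1(2) gives $S\subseteq\mathrm{Crit}(g')$. Thus all the searches together receive at most $W$ negative answers and at most $k$ positive ones.

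In each call to Close, every pass except the last finds a new prime implicant. So there are at most $2^k+k$ passes over the whole run. By Lemmas 4 and 5, the calls to Close ask $2^{O(k)}n$ queries in total.

**Time complexity.** To list $\mathrm{Crit}(g)$, we apply Lemma 1(3) to the $D$ assignments with at most $d$ zeros. If $g(a)=0$, at most $k-1$ single flips of $a$ satisfy $g$, and they are found by scanning the terms. The set $Y$ must consist of these positions, so each test takes time $2^{O(k)}n$. We store $S$ in a trie.

Each call to Produce-primes checks at most $D$ sets $J$ against $2^{O(k)}\log(2n)$ assignments. Constructing $U$ and writing the queries of Close take time $2^{O(k)}n^2$. Finally, to choose $g$ we tabulate the terms of $P$ on $X(P)$, and then use Lemma 5 to test the $2^{O(k^2)}$ subsets of size at most $k$. Since $D\le e^kW$, we have proved the following.

**Theorem 7** *The class $(k,j)$-DNF is properly learnable by a deterministic algorithm that asks at most*

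$$W+2^{O(k)}n$$

*membership queries and runs in time $2^{O(k)}n(W+n)+2^{O(k^2)}$. For fixed $k$ and $j$ with $k+j\ge2$, it asks $O(n^{k+j-1})$ queries and runs in time $O(n^{k+j})$.*

## 4 Lower Bounds

We first show that the term $W$ in Theorem 7 is necessary, by an argument of the teaching dimension type [GK95]. We then find the formulas that attain $W$, and use them to show that the linear term is necessary too. Finally, we prove that the saving over [CGL96] requires adaptivity. These bounds hold for any output representation and any running time.

### 4.1 Adaptive Queries

**Theorem 8** *A deterministic learner for $(k,j)$-DNF, run on a target $h$ that is a $(k-1,j)$-DNF, asks every member of $\mathrm{Crit}(h)$. Hence $Q\ge W$. A randomized learner with error probability at most $\delta$ asks at least $(1-\delta)W-1$ queries in expectation on some target.*

**Proof.**

For $a\in\mathrm{Crit}(h)$ with witness $t$, let $h_a=h\vee t$. This is a $(k,j)$-DNF that differs from $h$ only on $a$. A deterministic learner that does not ask $a$ gives the same output on $h$ and on $h_a$. This proves the first claim.

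For a randomized learner, let $h$ attain $W$. Running it with the same random bits on $h$ and on $h_a$ shows that

$$1-\delta\le\Pr[a\text{ is asked on target }h]+\Pr[\text{the output on target }h\text{ is equivalent to }h_a].$$

Sum over $a\in\mathrm{Crit}(h)$. The events of the second kind are disjoint, so their probabilities add up to at most 1. $\square$

The factor $1-\delta$ is attained by giving up with probability $\delta$ and running Learn otherwise. Also, since $Q\ge\max(W,n)$, the running time of Learn is $O(nQ)$ for fixed $k$, uniformly in $j$.

**Corollary 9** *There is a constant $\varepsilon>0$ with the following property. If $d\ge2$ and $k\le\varepsilon n$, then both $Q$ and the worst-case number of queries of Learn are $(1+O(1/n))W$. If $2\le d\le\sqrt n$, both are*

$$\Big(1+O\Big(\frac{d^2}n\Big)\Big)\,\frac{j^j}{j!}\Big(\frac nd\Big)^d.$$

**Proof.**

Let $m=\max(2,k-1)$, so that $m\le d$ and $k\le m+1$. By Lemma 2, $W\ge e^{-k}\binom nm\ge e^{-k}(n/m)^m$. Hence, for an absolute constant $C$, the ratio of the additive term in Theorem 7 to $W$ is at most

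$$C^mn\Big(\frac mn\Big)^m=\frac{C^2m^2}n\Big(\frac{Cm}n\Big)^{m-2}.$$

Take $\varepsilon=1/(2C)$. Then either $m=2$ or $Cm/n\le1/2$, and the ratio is $O(1/n)$. Theorems 7 and 8 now give the first claim. The second follows from the first and Lemma 2, because $d\le\sqrt n$ implies $k\le\varepsilon n$ once $n$ exceeds an absolute constant. $\square$

In the three cases with $d\le1$, Theorem 7 and the bound $Q\ge n$ give $Q=\Theta(n)$. For $k=1$ we have $W=\sum_{i\le j}\binom ni$. The next lemma evaluates $W$ for all the remaining fixed parameters. We write $[y^l]$ for the coefficient of $y^l$.

**Lemma 10** *Fix $k\ge2$ and $j$ with $d\ge2$. There is $\gamma>0$ such that, for large $n$, every $(k-1,j)$-DNF that attains $W$ is the partition formula of some $A_0,\dots,A_{k-1}$. The blocks $A_1,\dots,A_{k-1}$ have size at least $\gamma n$, and so does $A_0$ if $j\ge1$. Moreover,*

$$W=\max_{p_0+\dots+p_{k-1}=n}\ \sum_{l=0}^{j}\,[y^l]\left((1+y)^{p_0}\prod_{i=1}^{k-1}\Big(p_i+\sum_{m\ge2}\binom{p_i}my^m\Big)\right),$$

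*where the $p_i$ range over the nonnegative integers.*

**Proof.**

Let $h$ attain $W$. By Lemma 2, $W=\Omega(n^d)$, whereas only $O(n^{d-1})$ assignments have fewer than $d$ zeros. So $h$ has $\Omega(n^d)$ critical assignments with exactly $d$ zeros.

By Lemma 1(4), $h$ has exactly $k-1$ terms, and each of these assignments satisfies every negated literal of $h$. But only $O(n^{d-1})$ assignments with $d$ zeros have a zero in a prescribed position. Therefore $h$ has no negated literals.

Let $A_i$ be the set of positions that occur only in the $i$-th term. Let $A_0$ be the set of positions that occur in no term, and put $p_i=|A_i|$. As in the proof of Lemma 2, a critical assignment with $d$ zeros has one zero in each of $A_1,\dots,A_{k-1}$ and $j$ zeros in $A_0$. Thus

$$p_1\cdots p_{k-1}\binom{p_0}j=\Omega(n^d),$$

which gives the bounds on the sizes.

Suppose that a position $z$ occurs in more than one term, one of which we may take to be the first. Form $h'$ by deleting $x_z$ from all the terms except the first. The functions $h$ and $h'$ agree whenever $x_z=1$. By Lemma 1(3), they have the same critical assignments with $x_z=1$.

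A critical assignment of $h$ with $x_z=0$ has fewer than $d$ zeros, so there are $O(n^{d-2})$ of them. On the other hand, an assignment is critical for $h'$ if its zeros are $z$, one position from each of $A_2,\dots,A_{k-1}$, and $j$ positions from $A_0$. There are $\Omega(n^{d-1})$ such assignments. For large $n$ this contradicts the choice of $h$. Hence $h$ is a partition formula.

It remains to count. An assignment falsifies a partition formula exactly when it has a zero in each of $A_1,\dots,A_{k-1}$. Call a zero *lone* if it is the only zero in one of these blocks. Flipping any nonempty set of lone zeros makes the formula true, while flipping a single zero that is not lone does not. By Lemma 1(3), a falsifying assignment is therefore critical exactly when at most $j$ of its zeros are not lone. The displayed polynomial counts the falsifying assignments, with $y$ marking the zeros that are not lone. $\square$

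**Theorem 11** *For fixed $k\ge2$ and $j$ with $d\ge2$, we have $Q=W+\Theta(n)$.*

**Proof.**

The upper bound is Theorem 7. For the lower bound, take the block sizes $p_0,\dots,p_{k-1}$ of a formula that attains $W$. Every partition formula with these sizes has $W$ critical assignments. Call the blocks $A_1,\dots,A_{k-1}$ *large*, and call $A_0$ large too if $j\ge1$. There are at least two large blocks, each of size at least $\gamma n$.

The adversary starts with empty blocks and places positions in them gradually. It treats a query $a$ as follows.

1. If each of $A_1,\dots,A_{k-1}$ already contains a zero of $a$, it answers 0.
2. Otherwise, if $a$ has more than $d$ unplaced zeros, it places one of them in each of $A_1,\dots,A_{k-1}$ and answers 0.
3. Otherwise, it chooses a block $A_i$, with $i\ge1$, that contains no zero of $a$. It places all the unplaced zeros of $a$ in a large block other than $A_i$ and answers 1.

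These answers are correct for every completion of the partition. Call the queries of cases 2 and 3 *wasted*. A wasted query is not critical for any completion, since either it has more than $d$ zeros or it is positive. Each wasted query places at most $d$ positions, and the other queries place none.

Let $m=\lfloor\gamma n/(2d)\rfloor$. While at most $m$ queries have been wasted, at most $\gamma n/2$ positions have been placed, so every large block still has room. Take any completion with the prescribed sizes, and exchange two previously unplaced positions that lie in different large blocks. Since large blocks have more than one element, this gives a different function that is also consistent with the answers. Hence the learner cannot stop before wasting $m$ queries.

At that moment the adversary fixes a completion, with formula $h$, and from then on answers according to $h$. The whole interaction is a run on target $h$. By Theorem 8, it includes all $W$ critical assignments of $h$, none of which is among the $m$ wasted queries. Thus $Q\ge W+m$. $\square$

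### 4.2 Non-adaptive Queries

The query set of [CGL96] is chosen in advance. Among such sets it cannot be improved.

**Theorem 12** *The optimal number of queries for a deterministic non-adaptive learner of $(k,j)$-DNF is exactly $\sum_{i=0}^{k+j}\binom ni$.*

**Proof.**

By Lemma 1 of [CGL96], two inequivalent $(k,j)$-DNF formulas differ on an assignment with at most $k+j$ zeros. So these assignments suffice. We show that each of them is the only point of difference between two formulas of the class.

If $a$ has at most $j$ zeros, take *False* and $\mathrm{Term}(\mathrm{ones}(a),\mathrm{zeros}(a))$. Otherwise, write $\mathrm{zeros}(a)$ as a disjoint union $B\cup\{z_1,\dots,z_m\}$, with $|B|=j$ and $1\le m\le k$. Let $g=x_{z_1}\vee\dots\vee x_{z_{m-1}}$. Then

$$g\vee\mathrm{Term}(\mathrm{ones}(a),B)\qquad\text{and}\qquad g\vee\mathrm{Term}(\mathrm{ones}(a)\cup\{z_m\},B)$$

are $(k,j)$-DNF formulas that differ only on $a$. $\square$

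## 5 Applications to Other Classes

As observed in [CGL96], complementing the inputs or the output turns $(k,j)$-DNF into three other classes. These are $k$-term DNF with at most $j$ positive literals per term, and the two corresponding classes of $k$-clause CNF. All our results carry over to them.

The additive bound holds much more generally. Given $\mathcal B\subseteq\{0,1\}^n$, call a term *allowed* if some member of $\mathcal B$ satisfies it. Here $\mathcal B$ plays the role of a basis in Bshouty's monotone theory [Bsh95]. When $\mathcal B$ is the set of assignments with at most $j$ zeros, the allowed terms are those with at most $j$ negations. Define critical assignments using allowed witnesses, and let $W_{\mathcal B}$ be their maximum number over disjunctions of at most $k-1$ allowed terms.

**Theorem 13** *For every $\mathcal B$, the optimal number of membership queries for deterministically learning disjunctions of at most $k$ allowed terms lies between $W_{\mathcal B}$ and $W_{\mathcal B}+2^{O(k)}n$. The upper bound is attained by a proper algorithm.*

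**Proof.**

The lower bound is proved as in Theorem 8. For the upper bound, run Learn, choosing $g$ among the subsets of $P$ that consist of allowed terms. A subset of an allowed term is allowed, so $F$ may again be taken to consist of prime implicants. Lemmas 3 to 6 do not use the bound on negations, and Lemma 1(2) is unchanged.

It only remains to check Lemma 1(1). Let $t$ be a term that is satisfied by $b\in\mathcal B$ and does not imply $h$. Among the assignments that satisfy $t$ and falsify $h$, choose $a$ closest to $b$. The literals common to $a$ and $b$ form an allowed term that contains $t$. Every other assignment satisfying this term is closer to $b$, and hence satisfies $h$. So $a$ is critical. $\square$

In particular, this covers the mixed class of [CGL96], where each term has at most $j$ negated literals or at most $j$ positive ones. Its critical assignments have at most $d$ zeros or at most $d$ ones. They are recognized by Lemma 1(3) and its mirror image, so the time bound of Theorem 7 still holds.

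## 6 Quantum Queries

A quantum membership query evaluates the target on a superposition of assignments. Finding a marked element among $N$, or reporting that there is none, takes $O(\sqrt N)$ quantum queries for any fixed error probability [BBHT98]. Distinguishing one marked element from none requires $\Omega(\sqrt N)$ queries [BBBV97]. Since Learn spends all but $2^{O(k)}n$ of its queries in searches, these facts apply directly.

**Theorem 14** *For fixed $k$ and $j$ with $d\ge2$, exactly learning $(k,j)$-DNF with success probability at least $2/3$ takes $\Theta(n^{(k+j-1)/2})$ quantum membership queries.*

**Proof.**

Replace each of the at most $k+1$ searches in Learn by a quantum search over $\mathrm{Crit}(g)$, with error probability at most $1/(3k+3)$. Check each assignment found with one more query. The total is $O(\sqrt W+n)=O(n^{d/2})$ queries.

Conversely, let $h$ attain $W$. Distinguishing $h$ from the functions $h_a$ of Theorem 8 is the problem of detecting one marked element among $W$. It requires $\Omega(\sqrt W)=\Omega(n^{d/2})$ queries. $\square$
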